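# Counting the Plausible Models for Spatial Disease Clustering

Claude

*Autonomous unpublished manuscript*

SUMMARY. The window of plausibility keeps the cluster models whose posterior probabilities are within a factor $W$ of the largest. We ask how many models it can contain when the prior on models is arbitrary. The map is planar with $N$ cells, and the cell populations are independent, with bounded densities on a fixed interval. If the background and cluster rates are known, the expected logarithm of the number of plausible models is at most of order $(N\log W)^{1/2}$. This follows from an exact extremal inequality for near-optimal solutions of randomly weighted problems. If each cluster has its own rate with a gamma prior, and case-free cells do not percolate, the bound becomes $N^{3/4}(\log W)^{1/4}$. For $1\le\log W=o(N)$, this order is attained on a square grid with uniform populations and a common disease rate, for all but countably many values of that rate.

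KEY WORDS: Bayesian model averaging; Disease clustering; Isolation lemma; Occam's window; Percolation; Shattering.

## 1. Introduction

Bayesian analyses over large model spaces often retain only the models that are nearly as probable as the best one (Madigan and Raftery, 1994). Gangnon and Clayton (2000) applied this idea to partitions of a map into disease clusters and called the retained set the window of plausibility. For the New York leukemia data they took $W=1000$, because wider windows held too many models. Two searches of that window returned 4588 and 2183 models, with little or no overlap. They also recommend repeating each analysis under several priors. It is therefore natural to ask how large the window can become as the prior varies.

The closest earlier results concern objectives that are linear in independent random weights. For an arbitrary feasible set, the isolation lemma (Mulmuley, Vazirani, and Vazirani, 1987; Beier and Vöcking, 2006) bounds the probability that a second solution comes close to the optimum. Röglin and Teng (2009) extend such gap estimates beyond the runner-up. Borst et al. (2020), following Dey, Dubey, and Molinaro (2020), count the subsets with small total absolute weight and obtain a bound of the form $\exp\{2(2Nw)^{1/2}\}$, where $w$ is the tolerance. In our terms, this is the case of a flat prior. In statistics, Venkateswaran et al. (2024) bound the number of nearly modal partitions of a factorial design under a particular sparsity prior.

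These results leave two questions open. They do not identify the largest expected count over all priors, even for a linear objective. They also do not cover the Poisson–gamma marginal likelihood, which is nonlinear and fits a separate rate to each of an unlimited number of clusters.

In this paper, we give a sharp answer to the first question. For the second, we determine the order of growth when case-free cells do not percolate. Integrating out the rates raises the exponent of $N$ from $1/2$ to $3/4$. To our knowledge, both results are new.

Section 2 describes the model, and Section 3 gives the bounds. In Section 4, we construct a prior attaining the exponent $3/4$. Section 5 discusses limitations. The Appendix contains the formal theorems and their proofs.

## 2. Statistical Model

The map has $N$ cells and a planar adjacency graph, so it has at most $3N$ edges. Cell $i$ has population $n_i$ and case count $O_i$. A cluster model $\mathbf c$ partitions the cells into a nonempty background $C_0$ and connected clusters $C_1,C_2,\ldots$. Clusters may touch, and the background need not be connected. Write $O(C)$ and $n(C)$ for totals over a set $C$.

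The background rate has a gamma$(\alpha_0,\beta_0)$ prior, and the cluster rates have independent gamma$(\alpha,\beta)$ priors. Define

$$F(o,n)=\log\frac{\beta^\alpha\,\Gamma(\alpha+o)}{\Gamma(\alpha)}-(\alpha+o)\log(\beta+n),$$

and define $F_0$ similarly from $(\alpha_0,\beta_0)$. Each is the logarithm of a mixture of the functions $\lambda^oe^{-\lambda n}$, and so is convex in $(o,n)$. By equation (1) of Gangnon and Clayton (2000), the log posterior is, up to a term common to all models,

$$U(\mathbf c)=\log p(\mathbf c)+F_0\{O(C_0),n(C_0)\}+\sum_{j\ge1}F\{O(C_j),n(C_j)\}.\tag{1}$$

The prior $p$ may be any distribution that does not depend on the populations or counts. With $w=\log W$, the window is

$$\mathcal W=\{\mathbf c:U(\mathbf c)\ge \max U-w\}.$$

### 2.1 *Populations and Counts*

If all populations are equal, cells with equal counts can be exchanged without changing the likelihood, and exact ties abound. We therefore treat the populations as random, as Gangnon and Clayton do in their simulations.

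The pairs $(n_i,O_i)$ are independent. Each $n_i$ has a density bounded by $q$ on $[n_-,n_+]$, where $n_->0$ and $\ell=n_+-n_->0$. Given $n_i$, the count is Poisson$(r_in_i)$. The true rates $r_i\in(0,r_+]$ are otherwise arbitrary.

Some results use the following condition.

**(P)** There are constants $p_0<p_1<1$ and $K_0,\kappa>0$ with two properties. First, $\Pr(O_i=0)\le p_0$ for all $i$. Second, if cells are declared open independently with probability $p_1$, the open component of any given cell has at least $m$ cells with probability at most $K_0e^{-\kappa m}$.

On square grids, (P) holds whenever $p_0$ is below the site percolation threshold, numerically about $0.59$. This is the exponential decay of subcritical cluster sizes (see Antunović and Veselić, 2008).

## 3. Size of the Window of Plausibility

### 3.1 *Known Rates*

Suppose first that the background has known rate $\lambda_0$ and all clusters have known rate $\lambda_1\ne\lambda_0$. A model is then a membership vector $\mathbf z\in\{0,1\}^N$, and

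$$U(\mathbf z)=\log p(\mathbf z)+\sum_i z_ig_i,\qquad g_i=O_i\log(\lambda_1/\lambda_0)-n_i(\lambda_1-\lambda_0).$$

The $g_i$ are independent. Summing over the possible counts shows that their densities are at most $\phi=qe^{r_+\ell}/|\lambda_1-\lambda_0|$. Theorem 1 states that, for every prior,

$$\mathrm E|\mathcal W|\le\sum_{k=0}^N\binom Nk\frac{(2\phi w)^k}{k!}\le\exp\{2(2\phi Nw)^{1/2}\}.\tag{2}$$

This holds for any independent weights with densities at most $\phi$. When $2\phi w\le1$, a flat prior with centered uniform weights gives equality in the first inequality. For those weights, no interaction among the cells can increase the expected count.

The exponent $1/2$ is also attained with Poisson data. Suppose the $g_i$ are identically distributed, with density bounded below near a point $t$, and take $p(\mathbf z)\propto\exp(-t\sum z_i)$. For $1\le w=o(N)$ and $\eta=(w/N)^{1/2}$, the number of cells with $|g_i-t|\le\eta$ is of order $(Nw)^{1/2}$. Any $\lfloor w/\eta\rfloor$ of these can be switched freely without leaving the window.

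### 3.2 *Gamma Priors for the Rates*

Now consider the posterior (1). Under (P), Theorem 2 gives, for every prior and every $w\ge1$,

$$\mathrm E\log|\mathcal W|\le KN^{3/4}w^{1/4}.\tag{3}$$

Without (P), the same bound applies to the plausible models whose estimated cluster rates are bounded away from zero. If the prior allows only clusters with a bounded number of cells, then (P) is unnecessary and the bound improves to $KN^{2/3}w^{1/3}$.

The argument for Section 3.1 fails here because two large clusters can have almost the same estimated rate. Moving a cell between them then has almost no first-order effect on the likelihood. Our proof uses the curvature of (1) instead.

### 3.3 *Posterior Mass in the Window*

The window has posterior probability at most $|\mathcal W|$ times that of the modal model. Suppose (P) holds and, with probability tending to one, the modal probability is at most $e^{-H}$, where $H=H_N$. By (3) and Markov's inequality, the posterior mass of the window tends to zero in probability whenever

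$$1\le\log W=o(H^4/N^3).$$

For example, if the modal probability is exponentially small in $N$, then $W$ must be exponentially large in $N$ to retain a fixed share of the posterior. This conclusion holds for every prior and does not depend on the quality of the search.

## 4. Example: Two Interlocking Clusters

Take an $s\times s$ grid, with $N=s^2$ and $J=\lfloor s/6\rfloor$. In the first $3J$ rows, assign column 1 to a set $A$ and column $s$ to a set $B$. In the other columns, for $j=1,\ldots,J$, assign row $3j-2$ to $A$ and row $3j$ to $B$, and call the cells of row $3j-1$ *free*. Rows below row $3J$ form the background.

The sets $A$ and $B$ are interlocking combs of equal size, about $N/6$. There are about $N/6$ free cells, and each touches both combs.

Fix $h$. For disjoint sets $X,Y$ of $h$ free cells each, let $\mathbf c(X,Y)$ have clusters $A\cup X$ and $B\cup Y$, with every remaining free cell a cluster by itself. Let the prior be uniform on these models.

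The single-cell clusters act as a filter. When the true rate is constant, the modal model attaches to the combs those cells that gain least from having their own rate. These cells have identical counts, and their populations agree to within order $\sigma=h/N$. Redistributing them moves a population of order at most $N\sigma^2$ between two clusters whose estimated rates differ by order at most $N^{-1/2}+\sigma^2$. All redistributions are therefore plausible when $N\sigma^4$ is a small multiple of $w$.

Theorem 3 makes this precise. Take uniform populations, a common rate outside a countable set, and $\Pr(O_i=0)$ below the percolation threshold. Then, for $1\le\log W=o(N)$, Theorems 2 and 3 give

$$\sup_p\ \mathrm E\log|\mathcal W|\ \asymp\ N^{3/4}(\log W)^{1/4}.$$

## 5. Conclusions

Under our assumptions, a window of fixed width contains a subexponential number of models, whatever the prior. The worst-case exponent depends on whether the rates are known or estimated.

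The results have three limitations. First, populations are modeled as continuous. Second, the prior of Section 4 is designed to be extreme, and priors based on area and perimeter may give smaller windows. We have not shown that the exponent $2/3$ for bounded clusters is sharp.

Third, we do not know the worst-case order when (P) fails. Case-free regions do cause a real difficulty. Suppose there are no cases, and let the prior be uniform over the ways of dividing $\theta N$ fixed free cells between the two combs, with all other cells in the background. Then (1) varies by only $O(\theta)$, so all $2^{\theta N}$ models are plausible for small $\theta$.

## APPENDIX

### *Bounds on the Number of Plausible Models*

A family $\mathcal F$ of sets *shatters* $S$ if every subset of $S$ equals $S\cap f$ for some $f\in\mathcal F$. We use the following result of Pajor (1985).

LEMMA 1: *A family of subsets of a finite set has at most as many members as there are sets that it shatters, counting the empty set.*

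THEOREM 1: *Let $g_1,\ldots,g_N$ be independent with densities at most $\phi$. Let $p$ be any distribution on $\{0,1\}^N$, and let $U(\mathbf z)=\log p(\mathbf z)+\sum z_ig_i$. Then (2) holds for all $w\ge0$. The first inequality is an equality if $p$ is uniform, the $g_i$ are uniform on $[-1/(2\phi),1/(2\phi)]$, and $2\phi w\le1$.*

*Proof.* Identify $\mathbf z$ with a set of cells. Fix a set $S$ of $k$ cells and condition on the weights outside $S$. For $I\subseteq S$, let

$$V_I=\max_{\mathbf z\cap S=I}\Big\{\log p(\mathbf z)+\sum_{i\notin S}z_ig_i\Big\}.$$

If $\mathcal W$ shatters $S$, then all the $V_I$ are finite and $(g_i)_{i\in S}$ lies in the convex set

$$T=\Big\{x\in\mathbb R^S:\ V_I+\sum_{i\in I}x_i-V_{I'}-\sum_{i\in I'}x_i\le w\ \text{ for all }I,I'\subseteq S\Big\}.$$

For $x,x'\in T$, take $I=\{i:x_i>x_i'\}$ and $I'=S\setminus I$. Adding the $(I,I')$ inequality for $x$ to the $(I',I)$ inequality for $x'$ gives $\|x-x'\|_1\le2w$. By the Brunn–Minkowski inequality,

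$$\operatorname{vol}T\le\operatorname{vol}\{(T-T)/2\}\le\operatorname{vol}\{x:\|x\|_1\le w\}=(2w)^k/k!.$$

Thus $S$ is shattered with probability at most $(2\phi w)^k/k!$, and Lemma 1 gives the first inequality. The second follows from $\binom Nk\le N^k/k!$ and the case $\gamma=1$ of

$$\sum_{k\ge0}\frac{x^k}{(k!)^{1+\gamma}}\le\Big(\sum_{k\ge0}\frac{x^{k/(1+\gamma)}}{k!}\Big)^{1+\gamma}=\exp\{(1+\gamma)x^{1/(1+\gamma)}\},\qquad x,\gamma\ge0.\tag{4}$$

In the uniform case, the model that differs from the mode exactly on $S$ is plausible if and only if $\sum_{i\in S}|g_i|\le w$. This event has probability $(2\phi w)^k/k!$, which gives equality. ∎

THEOREM 2: *Under the assumptions of Section 2, let $w\ge1$ and let $p$ be any prior.*

(i) *If* (P) *holds, then $\mathrm E\log|\mathcal W|\le KN^{3/4}w^{1/4}$.*

(ii) *Let $\mathcal W_*$ consist of the plausible models in which every cluster has posterior mean rate at least $\lambda_*>0$. Then $\mathrm E\log(1+|\mathcal W_*|)\le KN^{3/4}w^{1/4}$.*

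(iii) *If $p$ allows only clusters with at most $L$ cells, then $\mathrm E\log|\mathcal W|\le KN^{2/3}w^{1/3}$.*

*The constant $K$ depends only on $\alpha,\beta,n_-,n_+,q,r_+$ and, respectively, the constants in* (P), *$\lambda_*$, or $L$.*

The proof requires three further lemmas. For a compact set $T\subset\mathbb R^k$, let $P_I$ denote projection onto the coordinates in $I$, and define

$$Z_I(T,\rho)=\{t\in P_IT:\ t+[-\rho,\rho]^I\subseteq\operatorname{conv}P_IT\}.$$

A nonempty subset of $\mathbb R^0$ has volume one.

The next lemma is a continuous relative of the cell-counting theorem of Vershynin (2005) and uses a similar slicing induction. Here the center of the cube must lie in $P_IT$ itself. This calls for three values per coordinate, as in the multivalued shattering of Daniely, Schapira, and Shahaf (2015).

LEMMA 2: *Let $0<\gamma\le1$ and $R>0$. Suppose $Z_I(T,\rho)$ is empty whenever $I\neq\emptyset$ and $\rho>R|I|^{-\gamma}$. Then $\operatorname{vol}T\le(16R)^k/(k!)^\gamma$.*

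*Proof.* We first show that every compact $T$ and every $\rho>0$ satisfy

$$\operatorname{vol}T\le\sum_{I\subseteq\{1,\ldots,k\}}(2\rho)^{k-|I|}\operatorname{vol}Z_I(T,\rho).\tag{5}$$

This is trivial for $k=0$. For $k\ge1$, let $T'$ be the projection of $T$ onto the first $k-1$ coordinates. Let $T^u$ be the set of $x$ such that $T$ contains $(x,u)$, a point $(x,u')$ with $u'\le u-\rho$, and a point $(x,u'')$ with $u''\ge u+\rho$.

If $(x,u)\in T$ and $x\notin T^u$, then $u$ is within $\rho$ of the minimum or maximum of the fiber over $x$. Hence

$$\operatorname{vol}T\le2\rho\operatorname{vol}T'+\int\operatorname{vol}T^u\,du.$$

Apply (5) inductively to $T'$ and to each $T^u$. For $k\notin I$, we have $Z_I(T',\rho)=Z_I(T,\rho)$. Since $T^u\times\{u\}\subseteq T$ and $T^u\times[u-\rho,u+\rho]\subseteq\operatorname{conv}T$, we also have

$$Z_I(T^u,\rho)\times\{u\}\subseteq Z_{I\cup\{k\}}(T,\rho).$$

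Integrating over $u$ proves (5).

We now prove the lemma by induction on $k$, noting that coordinate projections inherit its hypothesis. Take $\rho=2Rk^{-\gamma}$. The terms of (5) with $|I|>k/2$ vanish. For $|I|=j\le k/2$,

$$\operatorname{vol}Z_I(T,\rho)\le\operatorname{vol}P_IT\le\frac{(16R)^j}{(j!)^\gamma}\le\frac{(16R)^jk^{\gamma(k-j)}}{(k!)^\gamma}.$$

Therefore

$$\operatorname{vol}T\le\frac{(16R)^k}{(k!)^\gamma}\sum_{j\le k/2}\binom kj4^{-(k-j)}\le\frac{(16R)^k}{(k!)^\gamma}.\qquad∎$$

Let $\xi_i$ be $\ell$ times the supremum of the conditional density of $n_i$ given $O_i$. Then $\xi_i\ge1$, and

$$\mathrm E\xi_i\le\ell q\sum_{o\ge0}e^{-r_in_-}\frac{(r_in_+)^o}{o!}\le\ell qe^{r_+\ell}.$$

Put $\Xi=\sum_i\xi_i+\sum_{i\sim j}\xi_i\xi_j$, where the second sum is over the edges of the map. By independence, $\mathrm E\Xi\le KN$. Also put

$$v(C)=\frac{\alpha+O(C)}{(\beta+n_+|C|)^2},\qquad D=\max_{\mathbf c:\,p(\mathbf c)>0}\ \sum_{j\ge1}\frac1{v(C_j)}.$$

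Both $\Xi$ and $D$ are functions of the counts $\mathbf O$.

LEMMA 3: *For any prior, even one that depends on $\mathbf O$,*

$$\mathrm E(|\mathcal W|\mid\mathbf O)\le\Xi\exp\{(1+\gamma)(32R\,\Xi/\ell)^{1/(1+\gamma)}\}$$

*with $\gamma=1$ and $R=4(wD)^{1/2}$. If the prior allows only clusters with at most $L$ cells, this also holds with $\gamma=1/2$ and $R=2(\beta+n_+L)(w/\alpha)^{1/2}$.*

*Proof.* Condition on $\mathbf O$. Fix a cell $i_0$, and consider only models with $p(\mathbf c)>0$ and $i_0\in C_0$. Add an edge from $i_0$ to each cell not already adjacent to it. All components of these models are connected in the enlarged graph. Each model is thus determined by its set $\partial\mathbf c$ of cut edges, those joining different components.

We bound the probability that the cut sets of the plausible models shatter a given set $S$ of $k\ge1$ edges. A partition cannot cut exactly one edge of a cycle, so we may assume that $S$ is a forest. We may also assume that every $I\subseteq S$ equals $\partial\mathbf c\cap S$ for some model under consideration.

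*Coordinates.* Root each tree of $S$. For $e\in S$, let $y_e$ be the total population of the subtree below $e$. Replace the populations of the cells touched by $S$ with the $y_e$ and the tree totals. This linear change of variables is triangular with determinant one.

Fix the tree totals and the populations of all other cells. Then $y$ ranges over a compact convex set $Q$. Increasing $y_e$ transfers population from one end of $e$ to the other. In particular, $U(\mathbf c)$ does not depend on $y_e$ unless $\mathbf c$ cuts $e$. It follows that

$$V_I=\max\{U(\mathbf c):\partial\mathbf c\cap S=I\}$$

is a convex function of $P_Iy$ alone, and that $V_\emptyset$ is constant. If $S$ is shattered, then $y$ belongs to the compact set

$$T=\{y\in Q:\ |V_I(P_Iy)-V_\emptyset|\le w\text{ for all }I\subseteq S\}.$$

*Curvature.* Let $I\ne\emptyset$ and $t\in Z_I(T,\rho)$, and let $\mathbf c$ attain $V_I(t)$. Since $t\in P_IT$, we have $V_I(t)\ge V_\emptyset-w$. For $d\in[-\rho,\rho]^I$, convexity gives $V_I(t\pm d)\le V_\emptyset+w$. Hence

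$$U(\mathbf c;t+d)+U(\mathbf c;t-d)-2U(\mathbf c;t)\le4w.$$

Let $f_j$ be the net population that $d$ transfers into $C_j$. The background contributes a nonnegative amount to the left side. Cluster $j$ contributes

$$-\{\alpha+O(C_j)\}\log\Big[1-\frac{f_j^2}{\{\beta+n(C_j)\}^2}\Big]\ge v(C_j)f_j^2.$$

Thus, for every $d\in[-\rho,\rho]^I$,

$$\sum_{j\ge1}v(C_j)f_j^2\le4w.\tag{6}$$

Color the components of $\mathbf c$ red and blue, with the background blue, so that at least half of the edges in $I$ join different colors. Such a coloring exists because a random one achieves half on average. Let $d$ transfer $\rho$ along each such edge toward its red end, and nothing along the other edges. The red clusters gain at least $\rho|I|/2$ in total. By (6) and the Cauchy–Schwarz inequality,

$$(\rho|I|/2)^2\le\Big(\sum_{j\ge1}|f_j|\Big)^2\le4wD.$$

So $\rho\le R/|I|$ with $R=4(wD)^{1/2}$.

For clusters with at most $L$ cells, take instead independent random signs $d_e=\pm\rho$. Every edge in $I$ has an end in some cluster, so $\sum_{j\ge1}f_j^2$ has mean at least $\rho^2|I|$. Since $v(C_j)\ge\alpha/(\beta+n_+L)^2$, inequality (6) gives $\rho\le R|I|^{-1/2}$ with the second value of $R$.

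In both cases, Lemma 2 yields $\operatorname{vol}T\le(16R)^k/(k!)^\gamma$.

*Summation.* Suppose the trees have $m_1,\ldots,m_b$ cells, so that $\sum m_a=k+b$. The total of tree $a$ ranges over an interval of length $m_a\ell$, and $\prod m_a\le\prod2^{m_a-1}=2^k$.

Let $\omega_e$ be the product of the $\xi_i$ over the ends of $e$ other than $i_0$. The joint density of the $k+b$ populations is at most $\ell^{-k-b}\xi_{i_0}\prod_{e\in S}\omega_e$. Consequently,

$$\Pr(S\text{ is shattered}\mid\mathbf O)\le\xi_{i_0}\frac{(32R/\ell)^k}{(k!)^\gamma}\prod_{e\in S}\omega_e.$$

This bound also holds for $S=\emptyset$. Since $\sum_e\omega_e\le\Xi$, the products sum to at most $\Xi^k/k!$ over all sets of size $k$. Apply Lemma 1 and (4), and then sum over $i_0$. ∎

The next proof uses the standard sprinkling argument of Aizenman et al. (1983).

LEMMA 4: *Under* (P), *$\mathrm ED\le KN$.*

*Proof.* Let $\eta=p_1-p_0$, and choose $\theta>0$ with $\eta^{-\theta}=e^{\kappa/2}$. Call a connected set $C$ sparse if fewer than $\theta|C|$ of its cells have cases. Let $L_i$ be the size of the largest sparse set containing cell $i$, or zero if there is none.

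Open every case-free cell, and open each other cell independently with probability $\eta$. Cells are then open independently, each with probability at most $p_1$. Given the counts, a sparse set of size $m$ is entirely open with probability at least $\eta^{\theta m}$. Hence

$$\Pr(L_i=m)\le\eta^{-\theta m}K_0e^{-\kappa m}=K_0e^{-\kappa m/2},$$

and $\mathrm EL_i$ is bounded.

If $C$ is not sparse, then $1/v(C)\le(\beta+n_+)^2|C|/\theta$. If $C$ is sparse, then

$$1/v(C)\le(\beta+n_+)^2|C|^2/\alpha\le(\beta+n_+)^2\alpha^{-1}\sum_{i\in C}L_i.$$

The clusters of a model are disjoint, so $D\le K(N+\sum_iL_i)$. ∎

*Proof of Theorem 2.* By Lemma 3 with $\gamma=1$ and the Jensen and Cauchy–Schwarz inequalities,

$$\mathrm E\log|\mathcal W|\le\log\mathrm E\Xi+Kw^{1/4}(\mathrm E\Xi)^{1/2}(\mathrm ED)^{1/4}.\tag{7}$$

Part (i) follows from Lemma 4.

For (ii), restrict the prior to the models whose clusters all satisfy $\alpha+O(C_j)\ge\lambda_*n_-|C_j|$. If there are none, $\mathcal W_*$ is empty. Otherwise, the restricted prior depends only on the counts, its window contains $\mathcal W_*$, and it has $D\le KN$. The argument for (7) then applies.

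Part (iii) follows from Lemma 3 with $\gamma=1/2$ and Jensen's inequality. ∎

THEOREM 3: *On the square grid, let the populations be uniform on $[n_-,n_+]$ and let $r_i=r$ for all $i$. For all but countably many $r>0$, there is an $\varepsilon>0$ with the following property. If $1\le w=o(N)$ and $h=\lfloor\varepsilon N^{3/4}w^{1/4}\rfloor$, then the prior of Section 4 satisfies $\Pr(|\mathcal W|\ge2^h)\ge1/2$ for all large $N$.*

For integers $o\ge0$ and $n\in[n_-,n_+]$, define $G(o,n)=F(o,n)-o\log r+rn$.

LEMMA 5: *For all but countably many $r$, the function $G$ has a unique minimizer $(o^*,n^*)$.*

*Proof.* As $o\to\infty$, $F(o,n)/o\to\infty$ uniformly in $n$, so a minimizer exists. For fixed $o$, the function $G$ is strictly convex in $n$. It is minimized at the point of $[n_-,n_+]$ nearest to $(\alpha+o)/r-\beta$.

On each of three intervals of $r$, the minimum over $n$ has the form $a+a'r+a''\log r$. When the minimizing $n$ is an endpoint, $a''=-o$. When it is interior, $a''=\alpha$, and $a$ is a constant plus $\log\Gamma(x)-x\log x+x$ evaluated at $x=\alpha+o$. The last function is strictly decreasing.

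Distinct counts therefore never give the same coefficients, and their minima agree for only finitely many $r$. ∎

*Proof of Theorem 3.* Let $r$ be as in Lemma 5, and put $\sigma=h/N$. Then $\sigma\to0$ and $N^{1/2}\sigma\to\infty$. The constants below do not depend on $\varepsilon$. Unless stated otherwise, assertions hold with probability tending to one.

*Supply of cells.* There is a $K_1$ such that every subinterval of $[n_-,n_+]$ of length $K_1\sigma$ contains the populations of at least $2h$ free cells with count $o^*$. To see this, cut $[n_-,n_+]$ into consecutive intervals of length $K_1\sigma/2$, discarding any remainder. For large $K_1$, each has an expected number of at least $4h$ such cells. A Chernoff bound and a union bound over the $O(N)$ intervals prove the claim.

*The modal model.* Let $\mathbf c(X,Y)$ be a mode. Let $(u_A,-v_A)$ be the gradient of $F$ at the totals of $A\cup X$, so that

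$$v_A=\frac{\alpha+O(A\cup X)}{\beta+n(A\cup X)}.$$

Since $h=o(N)$, uniform integrability shows that the $h$ largest counts sum to $o_p(N)$. Hence $u_A\to\log r$ and $v_A\to r$ in probability.

Put $G_A(o,n)=F(o,n)-u_Ao+v_An$. By convexity of $F$, exchanging $i\in X$ with a cell $j$ that forms its own cluster changes $U$ by at least $G_A(O_i,n_i)-G_A(O_j,n_j)$. At a mode, this cannot be positive. Thus:

(∗) For each $i\in X$, fewer than $2h$ free cells have a smaller value of $G_A$ than cell $i$.

Now $G_A\to G$ in probability, uniformly over bounded counts. On the event $u_A\le\log r+1$, we also have $G_A(o,n)\ge F(o,n)-o(\log r+1)$, which tends to infinity with $o$. By Lemma 5, the values of $G_A$ at counts other than $o^*$ therefore exceed $\min G$ by a fixed positive amount. On the other hand, at least $2h$ free cells have count $o^*$ and population within $K_1\sigma$ of $n^*$. For these cells, $G_A=\min G+o_p(1)$. By (∗), every cell of $X$ has count $o^*$.

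It follows that $O(X)=ho^*$. Since $O(A)-rn(A)=O_p(N^{1/2})$, we obtain $|v_A-r|\le K\sigma$. The minimizer of $G_A(o^*,\cdot)$ on $[n_-,n_+]$ is then within $K\sigma$ of $n^*$.

If a cell of $X$ had population more than $K_1\sigma$ from this minimizer, strict convexity would give $2h$ free cells with smaller values of $G_A$, contradicting (∗). The same reasoning applies to $Y$, with $v_B$ defined analogously. Thus

$$O_i=o^*\quad\text{and}\quad|n_i-n^*|\le K\sigma\qquad\text{for all }i\in X\cup Y.\tag{8}$$

*Redistribution.* Because $|A|=|B|$, Chebyshev's inequality gives

$$|O(A)-O(B)|+|n(A)-n(B)|\le KN^{1/2}$$

with probability at least $3/4$. On this event, (8) implies $|v_A-v_B|\le K(N^{-1/2}+\sigma^2)$.

Consider any division of $X\cup Y$ into two sets $X',Y'$ of size $h$. By (8), it leaves all cluster counts unchanged and transfers a population $\Delta$ between the two large clusters, where $|\Delta|\le KN\sigma^2$. Convexity gives

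$$U\{\mathbf c(X,Y)\}-U\{\mathbf c(X',Y')\}\le|v_A-v_B|\,|\Delta|\le K(N^{1/2}\sigma^2+N\sigma^4)\le K(\varepsilon^2w^{1/2}+\varepsilon^4w).$$

Since $w\ge1$, the right side is at most $w$ for small enough $\varepsilon$. All $\binom{2h}{h}\ge2^h$ of these models are then plausible, with probability at least $3/4-o(1)$. ∎
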